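# The Value of Look-Ahead in Depth-First Lipschitz Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-first Piyavskii–Shubert algorithm of Murray and Stephens is analysed on a simple symmetric random walk of $n$ steps, with Lipschitz constant 1 and the exact maximum required. Suppose that a recursion evaluates one integer point and then searches the two sides independently, from the same maximum-so-far. We show that the expected number of improving evaluations does not depend on how the points are chosen, and that the least possible expected work is asymptotic to $\sqrt{n/(8\pi)}\,\ln n$. With the Piyavskii–Shubert points, one step of look-ahead lowers the expected work to the optimal order $\sqrt n$, although the two sides are still searched independently. Hence the depth-first algorithm has expected work $O(\sqrt n)$ even when an adversary who knows the function makes its left/right choices.

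## 1 Introduction

This paper asks how much the two halves of a recursive search for a global maximum need to know about each other. We answer the question on average, for the simplest random Lipschitz function.

**Definition 1.1** *The* random walk of length $n$ *is the function $f:[0,n]\to\mathbb R$ which has $f(0)=0$, is linear between consecutive integers, and has independent slopes, each equal to $+1$ or $-1$ with probability $\frac12$. The values $f(0)$ and $f(n)$ are given. The* work *$N$ of an algorithm is the number of further evaluations, all at integers, that it makes to determine $M=\max f$ with certainty.*

The algorithm of Piyavskii [12] and Shubert [13] always evaluates under the highest peak of the Lipschitz upper envelope. Hansen, Jaumard and Lu [5] proved that on every function its work is within a constant factor of the best possible.

To save memory, Murray and Stephens [8] proposed a depth-first version. They first describe a conceptual divide and conquer algorithm. Their final algorithm, which we call DFPS, has two devices for moving information between the halves of an interval:

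- *Look-ahead:* one point is evaluated in each half before either half is searched.
- *Sharing:* the maximum found in the first half is passed to the search of the second.

The look-ahead was introduced to inform a *choosing rule*, which decides which half comes first. In the experiments of [8], however, three very different rules gave almost the same mean work. This raises the question of what the look-ahead achieves.

The closest earlier result is due to Odlyzko [9]. For the random walk, the least expected work over all algorithms is $(c_0+o(1))\sqrt n$, where $c_0=\sqrt{8/\pi}\,\ln 2$. See [1, 10] for the constant and for the limit law of the work. Odlyzko's algorithm computes a good estimate of $M$ before its main search begins. In a recursive search the maximum-so-far differs from place to place and may be far below $M$, so a different analysis is needed.

Depth-first branch and bound has been analysed on trees with independent edge costs by Zhang and Korf [14]. Maximization of a Brownian path with a small probability of error is treated in [4]. We know of no earlier average-case analysis of the algorithms of [8].

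In section 2 we study recursions with neither device and with arbitrary splitting points. They obey an exact conservation law, and their least expected work is asymptotic to $\sqrt{n/(8\pi)}\,\ln n$. In section 3 we define the algorithms with one device each, and prove a general bound on the work when intervals are split under their peaks. In section 4 we show that either device alone then gives expected work $O(\sqrt n)$. For sharing alone we assume that the choosing rule uses only values already seen. For DFPS no assumption on the rule is needed.

Throughout, $f$ is the random walk of length $n\ge2$, and
$$y_0=\max\{0,f(n)\},\qquad w_n=\mathbb E(M-y_0).$$
The reflection principle gives $\mathbb P(M\ge z)=\mathbb P(f(n)\ge z)+\mathbb P(f(n)>z)$ for integers $z\geq1$. Therefore
$$w_n=\mathbb E(f(n)-1)^+\sim\sqrt{n/(2\pi)},\qquad 2w_n\le\sqrt n .$$

## 2 Conceptual Algorithm

We start with two lemmas about a single interval, and then apply them to the basic recursion.

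A *cell* is an interval $I=[a,b]$ with integer ends at which $f$ is known. Its length is $h=b-a$. The upper envelope on $I$ has its peak at the *peak point* $a+U$, with height $P(I)$, where
$$P(I)=\frac{f(a)+f(b)+h}{2},\qquad U=P(I)-f(a),\qquad V=P(I)-f(b)=h-U .$$
These numbers are integers, by parity. For an integer $y\ge\max\{f(a),f(b)\}$, the cell is *open for $y$* if $P(I)>y$, and *closed for $y$* otherwise. An open cell has $U,V\ge1$.

Evaluation at an interior integer $m$ *splits* $I$ into its *children* $I_1=[a,m]$ and $I_2=[m,b]$. If $m$ is the peak point and $y'=\max\{y,f(m)\}$, then, as in [8, equation (4)],
$$P(I_1)=P(I_2)=\frac{P(I)+f(m)}2,\qquad P(I_i)-y'\le\frac{P(I)-y}{2}. \tag{1}$$

Let $\mathbb P_I$ and $\mathbb E_I$ refer to a uniformly random path on $I$ with the given end values. Suppose that each evaluation point is chosen using only earlier values and independent random choices. Then, given the history, the paths between consecutive evaluated points are independent and uniform. In the expectation of a sum over split cells, we may therefore replace a term depending on the history and on $f(m)$ by its $\mathbb E_I$-expectation. We do so without further comment.

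For integers $z$ and $y$, put
$$p_I(z)=\mathbb P_I\big(\max\nolimits_I f\ge z\big),\qquad W_I(y)=\sum_{z>y}p_I(z)=\mathbb E_I\big(\max\nolimits_I f-y\big)^+ .$$
Let $\ell_I(w)$ be the $\mathbb E_I$-expected number of unit steps in $I$ which join the levels $w$ and $w+1$, in either direction. For every splitting point,
$$\ell_I(w)=\mathbb E_I\big[\ell_{I_1}(w)+\ell_{I_2}(w)\big]. \tag{2}$$

The first lemma is the discrete form of a known fact: the local time of a Brownian bridge has the same law at all levels between its end values (Pitman [11]; see also [6]).

**Lemma 2.1** *Let the end values of $I$ be $A\le B$, in either order. Then*
$$\ell_I(w)=\begin{cases}2W_I(w), & w\ge B,\\ 1+2W_I(B), & A\le w<B,\end{cases}$$
*and $\ell_I(w)=\ell_I(A+B-1-w)$ for all $w$. In particular, $\ell_I$ is nondecreasing on $w\le B-1$ and nonincreasing on $w\ge A$, and its consecutive values differ by at most 2.*

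**Proof:** By time reversal, assume $f(a)=A$. Let $\nu_h(d)$ be the number of $h$-step paths with displacement $d$. The number of paths from $A$ to $B$ which visit given levels $v_1,\dots,v_k$ in that order is
$$\nu_h\big(|A-v_1|+|v_1-v_2|+\dots+|v_k-B|\big).$$
To see this, cut the path at the successive first passage times, and reflect each piece whose displacement is negative. In particular,
$$p_I(z)=\frac{\nu_h(2z-A-B)}{\nu_h(B-A)}\qquad(z\ge B). \tag{3}$$

If $w\ge B$, the number of steps joining $w$ and $w+1$ is even. For $j\ge1$, it is at least $2j$ exactly when the path visits $w+1,w,\dots,w+1$, with $j$ copies of $w+1$. This has probability $p_I(w+j)$.

If $A\le w<B$, the number is odd. It is at least $2j+1$ exactly when the path visits $w+1,w,\dots,w+1,w$, with $j$ copies of each level. This has probability $p_I(B+j)$.

Summing over $j$ gives both formulas. The symmetry follows on replacing $f(x)$ by $A+B-f(a+b-x)$. ■

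The second lemma describes the effect of one evaluation.

**Lemma 2.2** *Let $y\ge\max\{f(a),f(b)\}$ be an integer. Split $I$ at any interior integer $m$, and put $y'=\max\{y,f(m)\}$. Then*
$$W_I(y)=\mathbb P_I(f(m)>y)+\mathbb E_I\big[W_{I_1}(y')+W_{I_2}(y')\big], \tag{4}$$
*and for every integer $g\ge1$,*
$$\ell_I(y-g)\le\mathbb E_I\big[\ell_{I_1}(y'-g)+\ell_{I_2}(y'-g)\big]. \tag{5}$$

**Proof:** If $f(m)\le y$, then $y'=y$ and $\ell_{I_i}(y)=2W_{I_i}(y')$.

If $f(m)>y$, each child has upper end value $y'$ and lower end value at most $y$. Lemma 2.1 then gives $\ell_{I_i}(y)=1+2W_{I_i}(y')$ and $\ell_{I_i}(y-g)\le\ell_{I_i}(y'-g)$.

Now use (2) with $w=y$ and with $w=y-g$. ■

**Algorithm 2.3 (Divide and conquer)** *The first call has $I=[0,n]$ and $y=y_0$. Given a cell $I$ and a maximum-so-far $y$:*

1. *If $I$ is closed for $y$, return $y$.*
2. *Choose an interior integer $m$, evaluate $f(m)$, and put $y'=\max\{y,f(m)\}$.*
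3. *Call the algorithm on $(I_1,y')$ and on $(I_2,y')$, and return the larger result.*

The *splitting rule* of step 2 may use every value evaluated so far, in any call, together with independent random choices. The *peak rule* takes the peak point. It gives the conceptual algorithm of [8] in the form used in the convergence argument there, where both halves inherit the same maximum-so-far. That algorithm can also be read as including sharing, and this reading is our Algorithm 3.1.

Write $y(I)$ for the maximum-so-far with which $I$ is tested. The cell $[0,n]$ is the *root*, and the unsplit cells are *leaves*. There are $N+1$ leaves, and they tile $[0,n]$. The evaluation which splits $I$ is *improving* if $f(m)>y(I)$.

**Theorem 2.4** *For every splitting rule, the expected number of improving evaluations in Algorithm 2.3 is exactly $w_n$. Moreover, the expected sum of $W_I(y(I))$ over the cells of any one generation is at most $w_n$.*

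**Proof:** Sum (4) over the split cells and take expectations. The $W$ terms telescope. They vanish at the leaves, and the root term has expectation $w_n$. Equation (4) also shows that the expected sum cannot increase from one generation to the next. ■

Thus the levels which a rule skips by making large improvements are exactly balanced, on average, by the improvements which it repeats in different branches. We next determine the work.

**Theorem 2.5** *The least expected work of Algorithm 2.3, over all splitting rules, is*
$$(1+o(1))\sqrt{\frac{n}{8\pi}}\;\ln n .$$

**Proof:** Put $K=\lceil\ln^2n\rceil$ and $\eta=6/\sqrt{\ln n}$, and take $n$ so large that $\eta\le\frac12$. Let $G$ be the event that
$$|f(x)-f(x')|\le3\sqrt{|x-x'|\ln n}\quad\text{for all integers }x,x'\in[0,n].$$
Hoeffding's inequality gives $\mathbb P(G^c)\le2n^{-5/2}$. The use of such an event to turn depths below the maximum-so-far into numbers of evaluations follows Odlyzko [9].

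*Lower bound.* A step in a leaf $J$ has *depth* $g$ if it joins the levels $y(J)-g$ and $y(J)-g+1$. Let $Z_g$ be the total number of steps of depth $g\geq1$. Summing (5) over the split cells, and then using Lemma 2.1, we obtain
$$\mathbb EZ_g=\mathbb E\sum_{J\text{ leaf}}\ell_J(y(J)-g)\ \ge\ \mathbb E\,\ell_{[0,n]}(y_0-g)\ \ge\ 2w_n-2g. \tag{6}$$

Suppose that $G$ holds and that a leaf $J=[a,b]$ contains a step of depth $g\ge K$. Since $J$ is closed,
$$h\le (y(J)-f(a))+(y(J)-f(b))\le2g+6\sqrt{h\ln n}.$$
Either $h\le2g$, or $h\ge\ln^2n$ and the last term is at most $\eta h$. In both cases $(1-\eta)h\le2g$.

Give each step in a leaf of length $h$ the weight $1/h$. The total weight is $N+1$, so on $G$,
$$N+1\ge(1-\eta)\sum_{K\le g\le w_n}\frac{Z_g}{2g}.$$
The right side never exceeds $n$. Hence (6) gives, uniformly over splitting rules,
$$\mathbb EN+1\ge(1-\eta)\sum_{K\le g\le w_n}\frac{w_n-g}{g}-o(1)=(1-o(1))\,w_n\ln w_n .$$
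Finally, $w_n\ln w_n\sim\sqrt{n/(8\pi)}\,\ln n$.

*Upper bound.* We use a left-to-right sweep of the kind introduced by Evtushenko [2], with the nearly doubled steps of [9]. In an open cell $[a,b]$, put $\alpha=y-f(a)$ and
$$s=\begin{cases}\alpha+1,&\alpha<K,\\ \lfloor(2-\eta)\alpha\rfloor,&\alpha\ge K,\end{cases}\qquad m=\min\{a+s,\,b-1\}.$$
Assume that $G$ holds.

If $\alpha<K$, then $m=a+s$, because $U\ge\alpha+1$ and $V\ge1$. The integer $P(I_1)=(y+1+f(m))/2$ is at most $y'+\frac12$, so $I_1$ is closed. Also $0\le y-f(x)\le2\alpha$ for integers $a\le x<m$.

If $\alpha\ge K$, then $|f(x)-f(a)|\le3\sqrt{2\alpha\ln n}\le\eta\alpha$ on $[a,m]$. So $P(I_1)\le f(a)+\alpha=y$, and $0\le y-f(x)\le(1+\eta)\alpha$ on $[a,m]$.

Thus every left child is closed. By induction along the sweep, for integers $a\le x<m$ the difference $y-f(x)$ equals
$$\gamma_x=\max\{f(n),f(0),f(1),\dots,f(x)\}-f(x).$$
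Every evaluation except possibly the last advances the sweep by $s$. Charge $1/s$ to each integer $x\in[a,m)$. The bounds above show that on $G$,
$$N\le1+\sum_{x=0}^{n-1}\frac{\frac12+o(1)+2\cdot\mathbf 1\{\gamma_x<2K\}}{\gamma_x+1}, \tag{7}$$
where the $o(1)$ depends only on $n$.

Let $u_k$ be the largest point probability of a $k$-step walk, so that $u_k\sim\sqrt{2/(\pi k)}$. We have $\gamma_x=\max\{R,T\}$, where $R$ is distributed as the maximum of an $x$-step walk and $T=f(n)-f(x)$ is independent of $R$. Reflection and parity give $\mathbb P(R=g)\le u_x$. Hence, for $g\ge0$,
$$\mathbb P(\gamma_x=g)=\mathbb P(R=g)\mathbb P(T\le g)+\mathbb P(R<g)\mathbb P(T=g)\le\tfrac12u_x+(2g+1)u_xu_{n-x}.$$
Since $\sum_x u_xu_{n-x}=O(1)$, it follows that
$$\sum_x\mathbb P(\gamma_x=g)\le(1+o(1))\sqrt{2n/\pi}+O(g+1)$$
uniformly in $g$.

Use this in (7) for $g\le\sqrt n$. The terms with $\gamma_x>\sqrt n$ contribute $O(\sqrt n)$, and $N\le n$ outside $G$. We conclude that
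$$\mathbb EN\le\big(\tfrac12+o(1)\big)\sqrt{2n/\pi}\,\ln\sqrt n+O(\sqrt n\ln K)=(1+o(1))\sqrt{n/(8\pi)}\,\ln n .\qquad■$$

## 3 The Algorithms

From now on every cell is split at its peak point. We add the two devices separately.

**Algorithm 3.1 (Sharing only)** *Proceed as in Algorithm 2.3 with the peak rule, but make the calls of step 3 one after the other, and give the second call the value returned by the first. The choosing rule may use the values evaluated so far and independent random choices.*

**Algorithm 3.2 (Look-ahead only)** *If the root is closed for $y_0$, return $y_0$. Otherwise evaluate $f$ at its peak point $m$, and return* `look`$([0,n],m,\max\{y_0,f(m)\})$*, where:*

```
define function look([a,b], m, y)
    if [a,m] and [m,b] are closed for y,
        return y;
    else
        m1, m2 ← peak points of [a,m] and [m,b];
        y ← max{ y, f(m1), f(m2) };
        return max{ look([a,m], m1, y), look([m,b], m2, y) };
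    end if;
end define;
```

**Remarks:**

1. By (1), two siblings are both open or both closed for any given value.
2. By (1) again, a split cell of generation $k$ satisfies $1\le P(I)-y(I)\le n/2^{k+1}$, the root being generation 0. So at most $\log_2n$ generations contain split cells.
3. The two calls in Algorithm 3.2 exchange no information. They can run in parallel, with at most $\log_2 n$ rounds of evaluations in all.

If $J$ is a child of a cell $I$ split at $m$, its *inherited value* is $y^-(J)=\max\{y(I),f(m)\}$. In each of our algorithms $y(J)\ge y^-(J)$. We call $J$ *cut* if it is open for $y^-(J)$ but closed for $y(J)$.

To bound the work we use the potentials
$$\Phi_I(y)=\sum_{g\ge1}\frac{\ell_I(y-g)}{g},\qquad\Psi_I(y)=\Phi_I(y)-\ell_I(y)\ln\ell_I(y),$$
with $0\ln0=0$. The first is the expected sum of reciprocal depths, a measure of work familiar from [5, 9]. The subtracted term offsets the logarithmic contribution of the steps just below level $y$. The next lemma shows that raising $y$ cannot increase $\Psi$ by much.

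**Lemma 3.3** *Let $J$ have end values $A\le B$. For integers $y\ge A$ and $\tilde y\ge\max\{y,B\}$,*
$$\Psi_J(\tilde y)\le\Psi_J(y)+7\ell_J(y)+4(B-y)^+ .$$

**Proof:** Drop the subscript $J$, and put $q_i=2p(B+i)$ for $i\ge1$. Then $2\ge q_1\ge q_2\ge\cdots\geq0$. For each integer $v$,
$$\Phi(v+1)-\Phi(v)=\sum_{w\le v}\frac{\ell(w)-\ell(w-1)}{v+1-w}. \tag{8}$$
By Lemma 2.1, the numerator is $q_i$ at $w=A-i$ and $-q_i$ at $w=B+i$. If $A<B$, it is $1$ at $w=A$ and $-1$ at $w=B$. In all other cases it is zero.

*Raising $y$ to $B$.* Suppose that $j=B-y\ge1$. For $A\le v<B$, the right side of (8) is $1/s+\sum_iq_i/(s+i)$, where $s=v+1-A\geq1$. This decreases with $s$, so summing over $j$ consecutive values gives
$$\Phi(B)-\Phi(y)\le j+\sum_iq_i\ln\Big(1+\frac ji\Big)\le j+2\ln\binom{2j}{j}+\sum_{i>j}q_i\le4j+\ell(y).$$
Also $\ell(B)=\ell(y)-1$, so convexity gives
$$\ell(y)\ln\ell(y)-\ell(B)\ln\ell(B)\le1+\ln\ell(y)\le\ell(y).$$
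Hence $\Psi(B)\le\Psi(y)+4j+2\ell(y)$.

*Raising $y_1=\max\{y,B\}$ to $\tilde y$.* For $v\ge y_1$, put $t=v+1-B$. The terms $w=A$ and $w=B$ of (8) have a nonpositive sum, and therefore
$$\Phi(v+1)-\Phi(v)\le-\sum_{i<t}q_i\Big(\frac1{t-i}-\frac1{t+i}\Big)+\sum_{i\ge t}\frac{q_i}{t+i}\le-q_t\ln\frac t2+\sum_{i\ge t}\frac{q_i}{t+i}.$$

Let $t_1=y_1+1-B$ and $\lambda=\ell(y_1)=\sum_{i\ge t_1}q_i$. If $\lambda=0$, this already shows that $\Psi(\tilde y)\le\Psi(y_1)$. Otherwise we use $\ell(v)-\ell(v+1)=q_t$, the bound $\ell(v)\le\lambda$, and convexity, to get
$$\Psi(v+1)-\Psi(v)\le q_t\Big(1+\ln2+\ln^+\frac\lambda t\Big)+\sum_{i\ge t}\frac{q_i}{t+i}.$$
Now sum over $v$. Since $q_t\le2$, $\sum_{t\ge1}\ln^+(\lambda/t)\le\lambda$ and $\sum_{t=1}^i1/(t+i)\le\ln2$, we find
$$\Psi(\tilde y)-\Psi(y_1)\le(3+2\ln2)\lambda\le5\ell(y).$$
Adding the two estimates proves the lemma. ■

**Theorem 3.4** *For Algorithm 2.3 with the peak rule, and for Algorithms 3.1 and 3.2,*
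$$\mathbb EN\le8\sqrt n+48\,\mathbb E\sum_{I\text{ split}}W_I(y(I))+\mathbb E\,\#\{\text{cut cells}\}.$$

**Proof:** In this proof, set $y(J)=y^-(J)$ whenever $J$ is closed for $y^-(J)$. This affects neither the split cells nor the cut cells.

Let $I$ be split at $m$, and put $y=y(I)$ and $\lambda=\ell_I(y)=2W_I(y)$. By Lemma 3.3,
$$\sum_{i=1,2}\Psi_{I_i}(y(I_i))\le\sum_{i=1,2}\big[\Psi_{I_i}(y)+7\ell_{I_i}(y)\big]+8(f(m)-y)^+ . \tag{9}$$
By (2) and Jensen's inequality for the concave function $-t\ln t$,
$$\mathbb E_I\sum_i\Phi_{I_i}(y)=\Phi_I(y),\qquad-\mathbb E_I\sum_i\ell_{I_i}(y)\ln\ell_{I_i}(y)\le-\lambda\ln\frac\lambda2 .$$
Moreover $\mathbb E_I(f(m)-y)^+\le W_I(y)$. So the right side of (9) has $\mathbb E_I$-expectation at most $\Psi_I(y)+24W_I(y)$.

At a leaf $J$ we have $\ell_J(y(J))=0$, so $\Psi_J(y(J))=\Phi_J(y(J))\ge0$. Summing over the split cells gives
$$\mathbb E\sum_{J\text{ leaf}}\Phi_J(y(J))\le\mathbb E\,\Psi_{[0,n]}(y_0)+24\,\mathbb E\sum_{I\text{ split}}W_I(y(I)). \tag{10}$$

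At the root, put $\lambda=\ell(y_0)$. Then $\ell\le\lambda+1$ everywhere and $\sum_w\ell(w)=n$. Separating the terms with $g\le\sqrt n$ from the rest gives $\Phi(y_0)\le(\lambda+1)(1+\ln\sqrt n)+\sqrt n$. Thus
$$\Psi(y_0)\le\lambda\ln(\sqrt n/\lambda)+\lambda+2\sqrt n\le\lambda+3\sqrt n .$$
Since $\mathbb E\lambda=2w_n\le\sqrt n$, the first term on the right of (10) is at most $4\sqrt n$.

Call a split cell $I$ *terminal* if its children are closed for their inherited value $y'$. In that case $y'\le P(I)$ and $P(I)-h\le f\le y'$ on $I$. Each of the $h$ steps in $I$ therefore has depth between 1 and $h$, and
$$\Phi_{I_1}(y')+\Phi_{I_2}(y')\ge1.$$
So the left side of (10) is at least the expected number of terminal cells.

Every leaf other than the root is either cut or a child of a terminal cell. Hence $N\le2\,\#\{\text{terminal cells}\}+\#\{\text{cut cells}\}$, and the theorem follows. ■

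**Corollary 3.5** *Algorithm 2.3 with the peak rule has expected work $\Theta(\sqrt n\log n)$.*

**Proof:** The lower bound is Theorem 2.5. There are no cut cells, so Theorem 3.4, Theorem 2.4 and Remark 2 give $\mathbb EN\le8\sqrt n+48w_n\log_2n$. ■

## 4 Average-Case Results

It remains to show that either device keeps the sum in Theorem 3.4 of order $\sqrt n$. We treat one level at a time.

Fix an integer $z$, and write $p(I)=p_I(z)$. Call a cell *live* if $\max\{f(a),f(b)\}<z\le P(I)$. For a live cell, put
$$\alpha=z-f(a),\qquad\beta=z-f(b),\qquad r=P(I)-z,\qquad X=\frac{\alpha+\beta}{\sqrt h}.$$
Then $U=r+\alpha$, $V=r+\beta$ and $h=2r+\alpha+\beta$. By (1), either both children are live or neither is. With $m$ the peak point, define
$$\theta(I)=\mathbb P_I(f(m)\ge z),\qquad\kappa(I)=\mathbb E_I\big[\theta(I_1)\theta(I_2);\ \text{the children are live}\big].$$

**Lemma 4.1** *There are absolute constants $h_0\ge2$ and $c>0$ such that every live cell with $h\ge h_0$ and $X\le14$ has $\theta(I)\ge c$ and $\kappa(I)\ge c$.*

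**Proof:** Take any sequence of live cells with $h\to\infty$ and $X\le30$. Then $U/h\to\frac12$. The number of up-steps before $m$ is hypergeometric, for a sample of $U$ steps from $h$, of which $U$ are up-steps. Such a variable is asymptotically normal when both proportions tend to $\frac12$ [3, Chapter VII]. Here $f(m)$ has mean $z-X\sqrt h/2+O(1)$ and variance asymptotic to $h/4$. So
$$\frac{z-f(m)}{\sqrt h}-\frac X2$$
tends in law to a normal variable with mean 0 and variance $\frac14$.

Consequently there is $c_1>0$ such that, in all sufficiently long live cells with $X\le30$, each of the events
$$\{f(m)\ge z\},\qquad\{0<z-f(m)\le\sqrt h\}$$
has probability at least $c_1$. Suppose that $X\le14$, that $h$ is large, and that the second event occurs. Then both children are live, have length at least $h/4$, and have $X\le30$. We may therefore take $c=c_1^3$. ■

Call the cells of Lemma 4.1 *central*. For a live cell, put
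$$\Lambda(I)=\min\{3X+\log_2h_0,\ 1+\log_2(r+1)\}\ge1 .$$
The next proof follows a single size-biased line of descent, in the manner of Lyons, Pemantle and Peres [7]. Along that line, $\Lambda$ decreases on average except at central cells.

**Lemma 4.2** *For every live cell $I$, with sums taken over its live children,*
$$\mathbb E_I\sum_Jp(J)\le p(I), \tag{11}$$
$$\mathbb E_I\sum_Jp(J)\Lambda(J)\le p(I)\big(\Lambda(I)-1\big)+6\cdot\mathbf 1\{I\text{ central}\}. \tag{12}$$

**Proof:** Let $\xi$ be the position after $U$ steps of a uniformly random $h$-step path from $-\alpha$ to $\beta$. For an integer $\mu\ge1$, let $I_1^\mu$ and $I_2^\mu$ be the children when $f(m)=z-\mu$. By (3),
$$\mathbb P_I(f(m)=z-\mu)\,p(I_1^\mu)=\frac{\nu_U(\alpha+\mu)\,\nu_V(\beta-\mu)}{\nu_h(\alpha-\beta)}=p(I)\,\mathbb P(\xi=\mu),$$
$$\mathbb P_I(f(m)=z-\mu)\,p(I_2^\mu)=\frac{\nu_U(\alpha-\mu)\,\nu_V(\beta+\mu)}{\nu_h(\alpha-\beta)}=p(I)\,\mathbb P(\xi=-\mu).$$
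Let $I'$ be $I_1^{\xi}$ if $\xi>0$, and $I_2^{-\xi}$ if $\xi<0$. Then $I'$ is live, and for any function $F$ of a live cell,
$$\mathbb E_I\sum_Jp(J)F(J)=p(I)\,\mathbb E[F(I');\,\xi\ne0].$$
Taking $F=1$ gives (11). For (12), take $F=\Lambda$.

Suppose first that $\Lambda(I)=1+\log_2(r+1)$. By (1), the value $r'$ of $r$ for a live child satisfies $r'+1\le(r+1)/2$. So $\Lambda(I')\le\Lambda(I)-1$, and (12) holds.

Otherwise,
$$\Lambda(I)=3X+\log_2h_0<\log_2(2r+2)\le\log_2h\le\tfrac32\sqrt h .$$
Thus $h>h_0$ and $\alpha+\beta\le h/2$, so $U$ and $V$ lie in $[h/4,3h/4]$. Put $\zeta=\xi-\mathbb E\xi$. The hypergeometric mean and variance give
$$\mathbb E\xi=-\alpha+\frac{U(\alpha+\beta)}h,\qquad\mathbb E\zeta^2\le\frac{UV}{h-1}\le\frac h2 .$$
The value of $X$ for $I'$ is
$$\frac{\alpha+\xi}{\sqrt U}=\sqrt{\frac Uh}\,X+\frac\zeta{\sqrt U}\qquad\text{or}\qquad\frac{\beta-\xi}{\sqrt V}=\sqrt{\frac Vh}\,X-\frac\zeta{\sqrt V}.$$
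Each is at most $\frac{\sqrt3}2X+2|\zeta|/\sqrt h$. Therefore
$$\mathbb E[\Lambda(I');\,\xi\ne0]\le\log_2h_0+\tfrac{3\sqrt3}{2}X+3\sqrt2\le\Lambda(I)-0.4X+4.3 .$$
If $X>14$, this is less than $\Lambda(I)-1$. If $X\le14$, then $I$ is central, and (12) follows from $p(I)\le1$. ■

**Theorem 4.3** *There is an absolute constant $C$ such that $\mathbb EN\le C\sqrt n$ for Algorithm 3.2. The same bound holds for Algorithm 3.1 under every choosing rule which uses only the values evaluated so far and independent random choices.*

**Proof:** By Theorem 3.4, it suffices to prove assertions (2) and (3) below.

Call a cell of the run *active* at level $z$ if $y(I)<z\le P(I)$. An active cell is live and is split, and its parent, if any, is active. Put $\rho_z=\mathbb P(y_0<z\le M)$, so that
$$\rho_z=\mathbb E[p(\text{root});\ \text{root active}],\qquad\sum_z\rho_z=w_n .$$

*Assertion (1): The expected number of active central cells at level $z$ is at most $2\rho_z/c$.*

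*Proof for Algorithm 3.1.* Here $y(I)$ is the largest value known when $I$ is tested. So at most one active cell has $f(m)\ge z$, and if one does, then $y_0<z\le M$. Hence $\mathbb E\sum_{I\text{ active}}\theta(I)\le\rho_z$. Lemma 4.1 now gives the assertion.

*Proof for Algorithm 3.2.* Siblings have the same peak height and are tested with the same value, so they are active together. For an active cell $I$, let $\theta^*(I)$ be the value of $\theta$ at its sibling, with $\theta^*=0$ at the root.

The children of $I$ are active exactly when they are live and the evaluation in the sibling of $I$, if there is one, is below $z$. These two events are independent given the history before the pair of evaluations. By (11),
$$\mathbb E\sum_{I\text{ active}}p(I)\le\rho_z+\mathbb E\sum_{I\text{ active}}(1-\theta^*(I))\,p(I).$$
All these sums are finite, and $\theta\le p$. It follows that
$$Q:=\mathbb E\sum_{I\text{ active}}\theta^*(I)\theta(I)\le\rho_z .$$
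Each active pair of siblings is counted twice in $Q$. Counting the pairs by their parents instead gives
$$\mathbb E\sum_{I\text{ active}}(1-\theta^*(I))\,\kappa(I)=Q/2 .$$
By Lemma 4.1, an active central cell has $\theta^*\theta+(1-\theta^*)\kappa\ge c$. So the expected number of such cells is at most $3\rho_z/(2c)$.

*Assertion (2): $\mathbb E\sum_{I\text{ split}}W_I(y(I))=O(\sqrt n)$.*

*Proof.* Every active cell other than the root is a live child of an active cell. Sum (12) over the active cells, take expectations, and cancel $\mathbb E\sum_{I\text{ active}}p(I)\Lambda(I)$. With assertion (1), this gives
$$\mathbb E\sum_{I\text{ active}}p(I)\le\mathbb E\big[p(\text{root})\Lambda(\text{root});\ \text{root active}\big]+\frac{12\rho_z}{c}.$$
Now sum over $z$. The left side becomes $\mathbb E\sum_{I\text{ split}}W_I(y(I))$. At the root, $X=(2z-f(n))/\sqrt n$. So the right side becomes at most
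$$\mathbb E\sum_{y_0<z\le M}\Big(\frac{3(2z-f(n))}{\sqrt n}+\log_2h_0\Big)+\frac{12w_n}{c}.$$
This is $O(\sqrt n)$, because $\mathbb EM^2\le4n$ and $\mathbb Ef(n)^2=n$.

*Assertion (3): The expected number of cut cells is $O(\sqrt n)$.*

*Proof for Algorithm 3.2.* If $J$ is cut, then $y(J)>y^-(J)$. So the evaluation in the sibling of its parent was improving. Each improving evaluation accounts for at most two cut cells. Since $\mathbb P_I(f(m)>y(I))\le W_I(y(I))$, assertion (2) completes the proof.

*Proof for Algorithm 3.1.* Let $J$ be cut, with $P(J)=z$. Then $y^-(J)<z\le y(J)$, so $y_0<z\le M$. Moreover $J$ was created before, and tested after, the first evaluation with value at least $z$.

The cells waiting just before that evaluation are children of distinct cells on the current branch. Suppose that two of them, $J$ and $J'$, are cut, with $J'$ the deeper. The parent $H$ of $J'$ is the sibling of $J$ or a descendant of that sibling, so $P(H)\le P(J)$. Since $J'$ is open for its inherited value, $P(J')$ exceeds the value found in splitting $H$. By (1), this forces $P(J')<P(H)$.

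Thus at most one cut cell has peak height $z$. There are at most $M-y_0$ cut cells in all, and $\mathbb E(M-y_0)=w_n$. ■

Finally we return to DFPS, which is Algorithm 3.1 of [8]. We run it with $L=1$ and $0<\epsilon\le1$, and give its first call the endpoint bound $\bar y=y_0$.

**Corollary 4.4** *For each path $f$, let $N^{\max}(f)$ be the largest work of DFPS over all sequences of left/right choices. Then $\mathbb EN^{\max}\le C\sqrt n+1$. In particular, DFPS has expected work $\Theta(\sqrt n)$ under each of the highest, lowest and random choosing rules of [8].*

**Proof:** DFPS stores a cell as the subinterval on which its envelope is at least a given level. The midpoint of this subinterval is the peak point, whatever the level. Its stopping test is $P<y+\epsilon$, which for integers means $P\le y$. So DFPS is Algorithm 3.2, except that the second recursive call receives the value returned by the first, and the initial evaluation is always made.

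By induction down the tree, any call of DFPS which evaluates points is also a call of Algorithm 3.2, and its maximum-so-far in DFPS is at least as large. Hence Algorithm 3.2 evaluates the same two points. For every path and every sequence of choices, the work of DFPS therefore exceeds that of Algorithm 3.2 by at most one. Theorem 4.3 gives the upper bound, and Odlyzko's theorem [9] gives the lower bound. ■

The table compares the methods on the random walk.

| Method | Expected work | Source |
|---|---|---|
| Neither device, best splitting rule | $\sim\sqrt{n/(8\pi)}\,\ln n$ | Theorem 2.5 |
| Neither device, peak rule | $\Theta(\sqrt n\log n)$ | Corollary 3.5 |
| Sharing only, choices based on values seen | $O(\sqrt n)$ | Theorem 4.3 |
| Look-ahead only | $O(\sqrt n)$ | Theorem 4.3 |
| DFPS, worst choices for each path | $O(\sqrt n)$ | Corollary 4.4 |
| Best unrestricted algorithm | $\sim c_0\sqrt n$ | [9] |

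## 5 Summary

On a simple random walk, a recursion which evaluates one point and then searches the two sides independently loses a logarithmic factor in expected work, however it chooses its points. With the peak rule, one step of look-ahead removes this factor without any further communication between the sides. The look-ahead of Murray and Stephens is therefore valuable because it raises the maximum-so-far on both sides, and the choosing rule which it was meant to inform can affect only the constant.

These results concern expected work for the walk of Definition 1.1, with its exact Lipschitz constant. We have not determined the constants for the individual choosing rules, and we make no claim about the random splines used in the experiments of [8].
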